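# Optimal Tail Layers for Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow can model heavy tailed data if it ends in a coordinatewise tail layer. Current layers are designed so that the rest of the flow sees Gaussian or exponential tails. We ask how light these tails should be. Lightening a margin shrinks the inputs to the flow but, under dependence, inflates the scores which drive its gradients. We minimise the product of the input and score variances, or equivalently the Fisher divergence to the Gaussian base, over all tail layers. Whenever the infimum is finite there is an essentially unique optimal margin, determined by the copula. It is Gaussian for a Gaussian copula, but never under tail dependence. For a Student's T copula its tails decay like $\exp(-Cy^{4/3})$. For linear mixtures of $t_\nu$ variables, and for the synthetic benchmark of Hickling and Prangle, the best transformation of a dependent coordinate is asymptotically a square root when $\nu>1$. When $\nu\le1$, every layer leaves the input or the score with infinite variance.

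**Keywords:** normalizing flows, heavy tails, copulas, Fisher information

## 1 Introduction

A normalizing flow (NF) generates data by passing Gaussian noise $z$ through a learned bijection. To reach heavy tailed targets, Hickling and Prangle (2024) split this bijection in two,

$$x=R(T_{\text{body}}(z)). \tag{1}$$

Here $T_{\text{body}}$ is an ordinary flow and $R$ is a **tail layer**, acting on each coordinate separately. Their tail transform flow (TTF) chooses $R$ to turn Gaussian tails into Pareto tails. The motivation is optimisation. Extreme inputs can give a network heavy tailed gradients, which hinder training (Zhang et al., 2020). Under (1) the body only sees the lightened data $Y=R^{-1}(X)$.

How light should the tails of $Y$ be? Since the base is Gaussian, the obvious answer is Gaussian. However lightening has a cost. Suppose $X_2$ equals $X_1$ plus unit noise, so that the density has a ridge along the diagonal. Where $R^{-1}$ compresses the axes a thousandfold, the ridge becomes a thousand times thinner. The score $\nabla\log p_Y(Y)$ grows by the same factor, and it enters the gradient of the loss. So a tail layer can move heavy tails from the inputs to the gradients.

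We solve this trade-off by minimising the variance of the score, at fixed variance of the input, over all tail layers. Our contributions are as follows.

- We prove that the optimal layer exists and is unique whenever the criterion can be made finite. It solves a differential equation involving a single function of the copula.
- We find the tails of the optimal margins, with exact constants. They can be Gaussian, of Weibull type, or Pareto.
- We prove that tail dependence always makes the optimal tails at least as heavy as $\exp(-Cy^{4/3})$. The exponent is sharp.
- For the benchmark of Hickling and Prangle, we find exactly which moments of the input and score can be finite together. We also give sharp rates for flows which fit only approximately.

We next discuss earlier work. Section 2 gives background, and Section 3 sets up the problem and summarises the theory. Section 4 works through examples and Section 5 concludes. Formal statements and proofs are in the appendices.

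### 1.1 Related Work

#### 1.1.1 Theory

In one dimension our question has a classical answer.

**Theorem 1 (Stam, 1959).** *Let $Y$ be a real random variable with finite variance and an absolutely continuous density, and let $S=(\log p_Y)'(Y)$. Then $\operatorname{Var}(Y)\,\mathbb E[S^2]\ge1$, with equality exactly when $Y$ is Gaussian.*

This supports the TTF design when the coordinates are independent. Our results describe what replaces the Gaussian when they are not.

Jaini et al. (2020) show that Lipschitz flows cannot create heavy tails. Tam et al. (2026) bound the Jacobian of any transport from a log-concave source below in terms of the moments of the target, and reduce this burden by coordinatewise reparametrisation. The obstruction we find lies in the copula, so it survives all such reparametrisations.

#### 1.1.2 Tail Layers

Existing layers fix the intended tails of $Y$ in advance. These are Gaussian for TTF, and exponential for COMET flows (McDonald et al., 2022) and the logarithmic layer of Pachebat (2026). Pachebat shows that the logarithm of a Pareto variable has a bounded score. This is a univariate fact, and Section 4.2 shows that the joint score can still have infinite variance.

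Marginal Gaussianization minimises the Kullback-Leibler divergence from $Y$ to the base (Chen and Gopinath, 2000). That criterion cannot detect the thinning of a ridge, because mutual information is unchanged by coordinatewise maps.

#### 1.1.3 Other Methods

The closest work is Seyboldt et al. (2026), who precondition Hamiltonian Monte Carlo by minimising the Fisher divergence to a standard Gaussian. Our criterion is equivalent to theirs. They give solutions for affine families of maps, including diagonal ones, and such maps cannot alter the type of a tail. We solve the problem over all nonlinear diagonal maps, which to our knowledge is new. Sei (2017) also selects a unique coordinatewise transformation, through a different condition: a Stein-type identity.

Our proofs use the density-quantile function of Parzen (1979). They also use comparison arguments of a kind standard for singular elliptic equations (Crandall et al., 1977).

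## 2 Background

We write $\sim$ for asymptotic equivalence, and $\lesssim$, $\asymp$ for bounds up to constant factors. The standard normal density, distribution function and survival function are $\phi$, $\Phi$ and $\bar\Phi$.

### 2.1 Tail Layers

**Definition 2.** A **tail layer** is a map $R(y)=(R_1(y_1),\dots,R_d(y_d))$ such that each $g_i=R_i^{-1}$ is a bijection of $\mathbb R$ with a positive, locally absolutely continuous derivative.

The TTF layer is

$$R_i(y)=\mu+\sigma\,\frac{\operatorname{sign}(y)}{\lambda}\left[\operatorname{erfc}(|y|/\sqrt2)^{-\lambda}-1\right], \tag{2}$$

where $\lambda>0$ may differ between the two tails. For $x>\mu$ its inverse satisfies $1/g_i'=[\sigma+\lambda(x-\mu)]\,\phi(g_i)/\bar\Phi(g_i)$, and similarly for $x<\mu$. Hence $g_i''/g_i'$ is bounded and

$$1/g_i'(x)\sim |x|\sqrt{2\lambda\log |x|}\quad\text{as } |x|\to\infty. \tag{3}$$

### 2.2 Density Estimation

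Let the target $X$ have a positive $C^1$ density $p$ on $\mathbb R^d$. The body must fit the density $p_Y$ of the **inputs** $Y_i=g_i(X_i)$. Their **scores** are

$$S_i=\partial_i\log p_Y(Y)=\frac1{g_i'(X_i)}\left[\partial_i\log p(X)-\frac{g_i''(X_i)}{g_i'(X_i)}\right]. \tag{4}$$

Suppose the body ends in a trainable shift and scale, and fits exactly. The gradient of the negative log likelihood of one observation is then $S_i$ for the $i$th shift. For the $i$th log scale it is $1+Y_iS_i$.

### 2.3 Extreme Value Theory

Let $\bar F_i$ be the survival function of $X_i$ and put $U_i=\bar F_i(X_i)$. The law of $U$ is the (survival) **copula**. Tail layers do not change it.

**Definition 3 (see Coles et al., 1999).** Coordinate $i$ is upper **tail dependent** if, for some $k\ne i$,
$$\liminf_{u\to0}\Pr(U_k\le u\mid U_i\le u)>0.$$

We state results for upper tails. Lower tails follow by reflection.

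## 3 Methods and Theory

### 3.1 Criterion

By (4), $Y_i$ and $S_i$ depend on the layer only through $g_i$. So we fix $i$ and write $g,Y,S,U$ for $g_i,Y_i,S_i,U_i$. Define

$$\kappa(g)=\operatorname{Var}(Y)\,\mathbb E[S^2],\qquad \kappa^*=\inf_g\kappa(g).$$

Thus $\kappa$ is the variance of the shift gradient once the input has been standardised. It is unchanged by increasing affine maps of $Y$. We remove this freedom from the optimum by requiring

$$\mathbb E[Y]=0,\qquad\operatorname{Var}(Y)=\mathbb E[S^2]. \tag{5}$$

The Fisher divergence from $p_Y$ to the base is the sum over coordinates of $\mathbb E[(S+Y)^2]$. When $\kappa$ is finite, minimising this term over affine maps of $Y$ gives $2\sqrt\kappa-2$, attained under (5). So the two criteria select the same layer.

### 3.2 Tail Information

Let $f$ and $\bar F$ be the density and survival function of $X_i$. Let $\psi(x)=\partial_i\log p(x_{-i}\mid x_i)$.

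**Definition 4.** The target is **regular** if $f$ is $C^1$, $\mathbb E[\psi(X)\mid X_i=x]=0$, and
$$j(x)=\mathbb E[\psi(X)^2\mid X_i=x]$$
is finite and continuous. Writing $u=\bar F(x)=e^{-t}$, set
$$J(u)=j(x)/f(x)^2,\qquad a(t)=u^2J(u).$$
We call $a$ the **tail information**.

We assume regularity throughout. The functions $j$, $J$ and $a$ are the Fisher information which the other coordinates carry about coordinate $i$, in the parameterisations $x$, $u$ and $t$. In particular $J$ and $a$ depend only on the copula.

### 3.3 Theory

We describe a layer by the density-quantile function of $Y$,

$$v(u)=f(x)/g'(x),\qquad u=\bar F(x). \tag{6}$$

In terms of $v$ the problem becomes convex. Theorem 5 shows that if $\kappa^*<\infty$ there is a unique optimum satisfying (5), and that it solves

$$-v''+Jv=\frac m{v^2},\qquad -m''=\frac1v,\qquad v=m=0\text{ at }u=0,1. \tag{7}$$

So the optimal law of $Y$ depends only on the copula.

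Theorem 9 determines when the optimum is finite. Under a mild condition on the oscillation of $J$,

$$\sqrt{\kappa^*}\asymp1+\int_{\mathbb R} \bar F(1-\bar F)\sqrt j\,dx. \tag{8}$$

Theorem 10 gives the optimal tails. Table 1 lists its main cases.

**Table 1:** Upper tail of the optimal margin.

| Tail information as $t\to\infty$ | Optimal margin | Example |
|---|---|---|
| $t\,a(t)\to b\ge0$ | $-\log\Pr(Y>y)\sim y^2/(2\sqrt{1+2b})$ | Gaussian copula |
| $a(t)\to c>0$ | $-\log\Pr(Y>y)\sim\frac34c^{-1/3}y^{4/3}$ | Student's T copula |
| $a(t)\sim ce^{2\xi t}$, $0<\xi<1$ | $\Pr(Y>y)\sim Cy^{-2/\xi}$ | Linear mixture, $\nu>1$ |
| $a(t)\sim ce^{2\xi t}$, $\xi\ge1$ | None, as $\kappa^*=\infty$ | Linear mixture, $\nu\le1$ |

Finally, Theorem 11 needs no assumption on the form of $a$. It shows that the optimal margin of any tail dependent coordinate satisfies $\Pr(Y>y)\ge\exp(-Cy^{4/3})$ for large $y$.

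## 4 Examples

The examples below are symmetric, so both tails behave alike.

### 4.1 Gaussian and Student's T Copulas

Let $\Sigma$ be a nonsingular correlation matrix and put $\Omega=(\Sigma^{-1})_{ii}-1$. For a $\mathcal N(0,\Sigma)$ target, $j=\Omega$ is constant. By Theorem 5, Gaussian margins are optimal and $\kappa^*=(\Sigma^{-1})_{ii}$.

Now take a multivariate $t_\nu$ target with scatter matrix $\Sigma$ and $d\ge2$. Given $X_i=x$, the other coordinates are multivariate $t_{\nu+1}$. Their location is $\Sigma_{-i,i}\,x$, and their scatter is $(\nu+x^2)/(\nu+1)$ times the Schur complement of $\Sigma_{ii}$.

For a $k$-variate $t_n$ distribution, the information for location is $(n+k)/(n+k+2)$ times the inverse scatter. The information for log scale is $2nk/(n+k+2)$, and the two are orthogonal (Lange et al., 1989). Hence

$$j(x)=\frac{\nu+1}{\nu+d+2}\left[\frac{(\nu+d)\Omega}{\nu+x^2}+\frac{2(d-1)x^2}{(\nu+x^2)^2}\right].$$

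Since $\bar F/f\sim x/\nu$,

$$a(t)\to c=\frac{(\nu+1)[(\nu+d)\Omega+2(d-1)]}{\nu^2(\nu+d+2)}>0.$$

So the exponent is $4/3$ for every $\nu$, $d$ and $\Sigma$. This copula is tail dependent, which shows that Theorem 11 is sharp.

If the data have this copula and Pareto tails of shape $\lambda$, the optimal layer has $\log R_i(y)\sim\frac34\lambda c^{-1/3}y^{4/3}$. By comparison, $\log R_i$ grows quadratically for TTF and linearly for a logarithmic layer.

### 4.2 Linear Mixtures

Let $X=AW$, where $A$ is invertible and the $W_l$ are independent $t_\nu$ variables. The $t_\nu$ score $\psi_\nu$ is bounded and vanishes at infinity. It has mean zero and variance $(\nu+1)/(\nu+3)$. We have
$$\partial_i\log p(X)=\sum_l(A^{-1})_{li}\,\psi_\nu(W_l).$$
This is bounded, so the target is regular by dominated convergence, and $j(x)$ is its variance given $X_i=x$.

Split this conditional law according to the index $k$ maximising $|A_{ik}W_k|$. The maximum is at least $x/d$. Let $f_k$ be the density of $A_{ik}W_k$. On part $k$, the law of $(W_l)_{l\ne k}$ is weighted by $f_k(x-\sum_{l\neq k}A_{il}w_l)$. The ratio of this weight to $f_k(x)$ is bounded, and tends to one as $x\to\infty$.

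By dominated convergence, $f\sim\sum_kf_k$ and part $k$ has limiting probability $P_k\propto|A_{ik}|^\nu$. On that part $|W_k|\to\infty$, while the other factors converge to their unconditional law. Therefore

$$j(x)\to j_\infty=\frac{\nu+1}{\nu+3}\sum_l(1-P_l)(A^{-1})_{li}^2 .$$

This vanishes only if $X_i$ is a multiple of one factor which enters no other coordinate. Otherwise $a\sim j_\infty x^2/\nu^2$, so $\xi=1/\nu$ in Table 1. By (8), $\kappa^*<\infty$ exactly when $\nu>1$. In that case Theorem 10 gives

$$g(x)\sim[4(2\nu-1)j_\infty]^{1/4}\sqrt x. \tag{9}$$

The optimal layer only doubles the tail index.

In contrast, $\mathbb E[S^2]\ge\mathbb E[j(X_i)/g'(X_i)^2]$ by (11) below. So (3) shows that every TTF layer has $\kappa=\infty$ when $\nu\le2$. The same holds for a logarithmic layer.

However the limit of (2) as $\lambda\to0$ grows like $\sigma y^2/2$, which matches (9) for a suitable $\sigma$. So the optimal layer has the tails of a TTF layer with shape parameter zero, although the data have shape parameter $1/\nu$.

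### 4.3 Synthetic Benchmark

Hickling and Prangle test their method on the target

$$X_1,\dots,X_{d-1}\ \text{independent } t_\nu,\qquad X_d=X_{d-1}+N, \tag{10}$$

where $N$ is an independent standard normal variable. Their heavy tailed settings are $\nu=0.5,1,2$.

The first $d-2$ coordinates have $j=0$, so Gaussianizing them is optimal. This is consistent with the good performance they report.

Coordinate $d-1$ has $j=1$. Coordinate $d$ has $j(x)=\operatorname{Var}(N\mid X_d=x)\to1$, and $f$ is asymptotic to the $t_\nu$ density $f_\nu$. Both limits follow by dominated convergence, as $f_\nu(x-n)/f_\nu(x)\lesssim(1+|n|)^{\nu+1}$. So the conclusions of Section 4.2 hold for these two coordinates with $j_\infty=1$.

Appendix D goes beyond variances for coordinate $d-1$. Theorem 12 shows that some layer has $\mathbb E|Y|^\alpha<\infty$ and $\mathbb E|S|^\beta<\infty$ exactly when
$$1/\alpha+1/\beta>1/\nu.$$
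A tail layer can therefore divide the tail weight $1/\nu$ between input and score, but cannot reduce the total.

Theorem 13 shows that the difficulty persists for approximate fits. Table 2 gives the rates.

**Table 2:** Order of the least $\kappa$ among models within total variation distance $\varepsilon$ of (10), as $\varepsilon\to0$.

| | Best tail layer | TTF layer with fixed parameters |
|---|---|---|
| $\nu<1$ | $\varepsilon^{2-2/\nu}$ | $\varepsilon^{1-2/\nu}\log(1/\varepsilon)$ |
| $\nu=1$ | $\log^2(1/\varepsilon)$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| $1<\nu<2$ | $1$ | $\varepsilon^{1-2/\nu}\log(1/\varepsilon)$ |
| $\nu=2$ | $1$ | $\log^2(1/\varepsilon)$ |
| $\nu>2$ | $1$ | $1$ |

## 5 Conclusion

Tail layers are usually chosen by looking at the margins of the data. We have shown that, once scores are counted as well as inputs, the right amount of lightening is set by the copula. Gaussian tails are optimal under independence and Gaussian copulas. Tail dependence forces tails at least as heavy as $\exp(-Cy^{4/3})$. When coordinates share an additive heavy tailed factor, the optimal inputs are themselves heavy tailed.

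### 5.1 Limitations and Future Work

The criterion $\kappa$ measures gradient noise at one place in the flow. We do not prove convergence rates for an optimiser, and we report no experiments. A finite $\kappa$ does not control every gradient, as statement 2 of Theorem 12 shows. The exponent $4/3$ is derived for second moments, and other criteria may give other exponents.

For a Student's T copula, Gaussian margins also have finite $\kappa$. The gain there is a constant factor, which we have not evaluated. Also, a Lipschitz body with a Gaussian base can only approximate a margin which is heavier than Gaussian.

Using (7) in practice needs an estimate of $J$, perhaps from a pilot fit. It would also be useful to study layers which mix coordinates, as these can change the copula.

## Appendix A. The Optimal Layer

**Theorem 5.** *Suppose $\kappa^*<\infty$. Then:*

1. *The infimum is attained. The optimal $Y$ is unique up to increasing affine maps.*
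2. *Under (5), the optimal $v$ is the only positive $C^2$ solution of (7) for which (11) and (12) below are finite.*
3. *The optimal $Y$ is Gaussian if and only if $J(u)\,\phi(\Phi^{-1}(u))^2$ equals a constant $j_0$. In that case $\kappa^*=1+j_0$.*

### A.1 Background

Let $Q(u)=g(\bar F^{-1}(u))$, so that $Y=Q(U)$ and $Q'=-1/v$. Up to additive constants, the maps $g$ of Definition 2 correspond to the positive, locally absolutely continuous $v$ on $(0,1)$ for which $1/v$ is non-integrable at both ends.

Differentiating (6) turns (4) into
$$S=-v'(U)+v(U)\psi(X)/f(X_i).$$
Conditioning on $X_i$ removes the cross term in $S^2$, so

$$\mathbb E[S^2]=\mathcal I(v):=\int_0^1(v'^2+Jv^2)\,du. \tag{11}$$

Let $G(u,s)=\min(u,s)-us$, and let $U'$ be an independent copy of $U$. Applying Tonelli's theorem to $\frac12\mathbb E[(Q(U)-Q(U'))^2]$ gives

$$\operatorname{Var}(Y)=\mathcal V(v):=\int_0^1\!\!\int_0^1\frac{G(u,s)}{v(u)v(s)}\,du\,ds. \tag{12}$$

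If $\kappa(g)<\infty$ then $v'\in L^2$, so $v$ extends continuously to $[0,1]$. Non-integrability of $1/v$ forces $v(0)=v(1)=0$. So $v$ belongs to
$$\mathcal C=\{v\in H^1_0(0,1):v\ge0,\ \mathcal E(v)<\infty\},\qquad\text{where }\mathcal E=\mathcal I+\mathcal V.$$
Moreover

$$\min_{k>0}\mathcal E(kv)=2\sqrt{\mathcal I(v)\mathcal V(v)}, \tag{13}$$

attained when the two terms of $\mathcal E$ are equal.

Near zero $v=o(u^{1/2})$ and $Q=O(u^{-1/2})$, and similarly near one. Integration by parts gives $\mathbb E[SY]=-\int v'Q=-1$. Together with (13), this proves the claim on Fisher divergence in Section 3.1.

For positive $v\in\mathcal C$ define
$$m_v(u)=\int_0^1\frac{G(u,s)}{v(s)}\,ds.$$
This is finite, because $\int m_v/v=\mathcal V(v)$ and $G(u,s)\asymp s(1-s)$ for each fixed $u$. It solves $-m''=1/v$ and vanishes at both ends. Hence $m_v(u)=\int_0^uQ$ when $Q$ has mean zero.

Write $\mathcal Lw=-w''+Jw$, and use dots for derivatives in $t=-\log u$. If $w=u\,r(t)$ then $w'=r-\dot r$ and

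$$w^2\mathcal Lw=u\,r^2(\dot r-\ddot r+ar). \tag{14}$$

### A.2 Lemmas

**Lemma 6.** *If $\mathcal C$ is non-empty, $\mathcal E$ has a unique minimiser $v$ on it. This is positive and $C^2$ on $(0,1)$, and $\mathcal Lv=m_v/v^2$.*

**Proof.** A minimising sequence is bounded in the Hilbert norm $\mathcal I^{1/2}$. So a subsequence converges weakly and uniformly. The limit is a minimiser, by weak lower semicontinuity of $\mathcal I$ and Fatou's lemma for $\mathcal V$. The function $1/(xy)$ is convex on the positive quadrant, so $\mathcal V$ is convex. As $\mathcal I$ is strictly convex, the minimiser is unique.

Adding a non-negative test function to $v$ cannot increase $\mathcal V$, so it cannot decrease $\mathcal I$. Hence $v''\le Jv$ as distributions. Suppose $v(u_0)=0$ at an interior point. For some $K$, the function $v-K(u-u_0)^2$ is concave near $u_0$, so it lies below a line through $(u_0,0)$. Thus $v\lesssim|u-u_0|$ near $u_0$. This gives $\mathcal V(v)=\infty$, a contradiction.

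So $v>0$, and we may perturb it in both directions by any $\varphi\in C_c^\infty(0,1)$. As $|\varphi|\lesssim v$, dominated convergence shows that the derivative of $\mathcal V$ in direction $\varphi$ is $-2\int m_v\varphi/v^2$. This gives the equation in the weak sense. Then $v''=Jv-m_v/v^2$ is continuous. ∎

In the next two lemmas $v$ is this minimiser and $m=m_v$.

**Lemma 7.** *Let $0<u_1<1$. Let $w$ be continuous on $[0,u_1]$, with $w(0)=0$ and $w'$ locally absolutely continuous on $(0,u_1)$.*

1. *If $w>0$ on $(0,u_1]$, $w^2\mathcal Lw\ge m$ almost everywhere and $w(u_1)\ge v(u_1)$, then $w\ge v$.*
2. *If $w^2\mathcal Lw\le m$ almost everywhere on $\{w>0\}$ and $w(u_1)\le v(u_1)$, then $w\le v$.*

**Proof.** For statement 1, consider a component of $\{v>w\}$. On it,
$$(v-w)''\ge J(v-w)+m(w^{-2}-v^{-2})>0.$$
So $v-w$ is convex and positive there, and vanishes at both ends. This is impossible. For statement 2, argue in the same way on $\{w>v\}$. ∎

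The next lemma shows that an approximate solution of (7) is comparable to the exact one.

**Lemma 8.** *Let $\bar v\in\mathcal C$ be positive and $C^2$, and let $K\ge1$. Put $\bar m=m_{\bar v}$ and $\rho=\bar v^2\mathcal L\bar v/\bar m$. Suppose that $\rho\ge K^{-2}$ on $\{v>K\bar v\}$ and $\rho\le K^2$ on $\{v<\bar v/K\}$. Then both sets are empty.*

**Proof.** Let $w=\min\{K\bar v,\max(v,\bar v/K)\}$. Then $w\in\mathcal C$ and $\bar m/K\le m_w\le K\bar m$. Also $v-w=\varphi_+-\varphi_-$, where
$$\varphi_+=(v-K\bar v)_+,\qquad\varphi_-=(\bar v/K-v)_+.$$

Write $\mathcal I(\cdot,\cdot)$ for the bilinear form of (11). Since $w=K\bar v$ on $\{\varphi_+>0\}$ and $w=\bar v/K$ on $\{\varphi_->0\}$,

$$\mathcal I(w,\varphi_+)=K\,\mathcal I(\bar v,\varphi_+)\ge\frac1K\int\frac{\bar m\varphi_+}{\bar v^2}\ge\int\frac{m_w\varphi_+}{w^2},$$

$$\mathcal I(w,\varphi_-)=\frac1K\,\mathcal I(\bar v,\varphi_-)\le K\int\frac{\bar m\varphi_-}{\bar v^2}\le\int\frac{m_w\varphi_-}{w^2}.$$

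For the first inequality in each line, integrate by parts against the compactly supported function $(\varphi_\pm-\epsilon)_+$, use the bound on $\rho$, and let $\epsilon\to0$. All the integrals are finite. The first line shows this for $\varphi_+$, and for $\varphi_-$ it follows from $\varphi_-\le w$.

Bounding $1/(xy)$ below by its tangent plane gives
$$\mathcal V(v)\ge\mathcal V(w)-2\int\frac{m_w(v-w)}{w^2}.$$
Also $\mathcal I(v)=\mathcal I(w)+2\mathcal I(w,v-w)+\mathcal I(v-w)$. Combining these facts, $\mathcal E(v)\ge\mathcal E(w)+\mathcal I(v-w)$. As $v$ is the minimiser, $v=w$. ∎

### A.3 Proof of Theorem 5

We first check that the minimiser $v$ of Lemma 6 comes from a bijection $g$. Suppose $1/v$ is integrable at zero. Since $G(u,s)\le u(1-s)$, we get $m\le Cu$.

Take $w=Ku\,t^{1/3}$ on $(0,1/e]$. By (14), $w^2\mathcal Lw\ge K^3u/3$. So Lemma 7 gives $v\le w$ for large $K$. But $1/w$ is not integrable at zero, a contradiction. The other end is symmetric. Statement 1 now follows from (13) and Lemma 6.

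For statement 2, any other such solution $\bar v$ lies in $\mathcal C$ and has $\rho=1$. Lemma 8 with $K=1$ gives $\bar v=v$.

For statement 3, let $v_0=\phi\circ\Phi^{-1}$, which satisfies $-v_0''=1/v_0$. A $\mathcal N(0,\sigma^2)$ margin has $v=v_0/\sigma$ and $m=\sigma v_0$. So (7) reads $1+Jv_0^2=\sigma^4$. When this holds, $\mathcal I(v)=\mathcal V(v)=\sigma^2$. ∎

## Appendix B. Size of the Optimum

**Theorem 9.** *Let $J^+(u)=J(u)+[u(1-u)]^{-2}$. Suppose $J^+(u)\le DJ^+(s)$ whenever $|\operatorname{logit}u-\operatorname{logit}s|\le1$. Then (8) holds, with constants depending only on $D$. In particular its two sides are finite together.*

By continuity of $J$, the condition holds whenever each tail follows a row of Table 1.

**Proof.** For $k\in\mathbb Z$ let $I_k=\{u:k\le\operatorname{logit}u\le k+1\}$, with left endpoint $u_k$. Put $\pi_k=e^{-|k|}$ and $a_k=\pi_k^2J^+(u_k)$, so $a_k\gtrsim1$. For $u,s\in I_k$, the quantities $|I_k|$, $u(1-u)$ and $G(u,s)$ are all of order $\pi_k$. The right side of (8) is therefore of order
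$$\int_0^1u(1-u)\sqrt{J^+}\,du\asymp\Lambda:=\sum_k\pi_k\sqrt{a_k}.$$

We use Hardy's inequalities
$$\int_0^1\frac{v^2}{u^2}\le4\int_0^1v'^2\quad(v\in H^1_0),\qquad\int_0^{1/2}\big(Q-Q(\tfrac12)\big)^2\le4\int_0^{1/2}u^2Q'^2,$$
and their reflections about $u=1/2$.

*Lower bound.* Take $v\in\mathcal C$ and let $\Delta_k=\int_{I_k}1/v$. Restricting (12) to the squares $I_k^2$ gives $\mathcal V(v)\gtrsim\sum\pi_k\Delta_k^2$. Jensen's inequality gives $\int_{I_k}v^2\ge|I_k|^3/\Delta_k^2$. So, by the first Hardy inequality,
$$\mathcal I(v)\gtrsim\int J^+v^2\gtrsim\sum_k\pi_ka_k/\Delta_k^2.$$
Cauchy-Schwarz now gives $\mathcal I(v)\mathcal V(v)\gtrsim\Lambda^2$.

*Upper bound.* Let $v$ be linear on each $I_k$, with $v(u_k)=\pi_ka_k^{-1/4}$. Then $\Delta_k\gtrsim1$, so $v$ defines a layer. On $I_k$ we have $v\asymp v(u_k)$ and $v'^2\lesssim v^2/\pi_k^2\lesssim J^+v^2$. Hence $\mathcal I(v)\lesssim\Lambda$. The second Hardy inequality gives $\mathcal V(v)\lesssim\int u^2(1-u)^2/v^2\lesssim\Lambda$. ∎

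**Remark.** The lower bound can be restricted to the intervals in one tail. So $a(t)\sim ce^{2\xi t}$ with $c>0$ and $\xi\ge1$ implies $\kappa^*=\infty$, whatever the other tail does.

## Appendix C. Asymptotic Results

In this appendix $\kappa^*<\infty$, and $Y,Q,v,m$ refer to the optimum under (5). We write $y(t)=Q(e^{-t})$, so that $\Pr(Y>y(t))=e^{-t}$ and $\dot y=u/v$.

### C.1 Optimal Tails

**Theorem 10.** *Let $c>0$. As $t\to\infty$:*

1. *If $t\,a(t)\to b\in[0,\infty)$, then $y(t)\sim Bt^{1/2}$, where $B^4=4(1+2b)$.*
2. *If $a(t)\sim ct^\gamma$ with $\gamma>-1$, then $y(t)\sim Bt^\theta$, where $\theta=(3+\gamma)/4$ and $B^4=c/\theta^3$.*
3. *If $a(t)\sim ce^{2\xi t}$ with $0<\xi<1$, then $y(t)\sim Be^{\xi t/2}$, where $B^4=4c(2-\xi)/\xi^3$.*

Inverting these relations, with $\gamma=0$ in statement 2, gives the first three rows of Table 1.

**Proof.** *An approximate solution.* Let $\bar y(t)$ be the claimed asymptotic form and let $r=1/\dot{\bar y}$. Choose a positive $C^2$ function $\bar v$ which equals $u\,r(t)$ near zero and equals $v$ on $[1/2,1)$. In each case
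$$\int^\infty e^{-t}\left[(r-\dot r)^2+ar^2+\bar y^2\right]dt<\infty,$$
so $\bar v\in\mathcal C$. Its centred quantile function $\bar Q$ equals $\bar y$ plus a constant near zero. Hence
$$\bar m/u=\int_0^\infty e^{-s}\bar y(t+s)\,ds+O(1).$$
This is asymptotic to $\bar y$ in cases 1 and 2, and to $2\bar y/(2-\xi)$ in case 3.

Direct calculation shows that $r^2(\dot r-\ddot r+ar)/\bar y$ converges in the three cases to
$$\frac{4(1+2b)}{B^4},\qquad\frac c{\theta^3B^4},\qquad\frac{8c}{\xi^3B^4}.$$
In cases 2 and 3 only the term $ar^3$ contributes. By (14) and the choice of $B$, the ratio $\rho$ of Lemma 8 tends to one as $u\to0$.

*Comparability.* Choose $u_1$ so that $1/2\le\rho\le2$ on $(0,u_1]$. On $[u_1,1)$ the ratio $v/\bar v$ is bounded away from zero and infinity. So Lemma 8 applies for large $K$. Therefore
$$z_-=\liminf_{u\to0}v/\bar v,\qquad z_+=\limsup_{u\to0}v/\bar v$$
both lie in $(0,\infty)$.

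*The limit.* We have $m'=Q$, $Q'=-1/v$ and $\bar Q\to\infty$. Integrating the bounds on $1/v$ twice gives
$$1/z_+\le\liminf m/\bar m\le\limsup m/\bar m\le1/z_-.$$

If $r\to\infty$, put $\eta=u$. In the remaining cases $a\to\infty$, and we put $\eta=u^2$, so that $\mathcal L\eta=a-2$. Either way $\eta=o(\bar v)$, and $\mathcal L\eta\ge0$ near zero.

Take $k^3>1/z_-$ and $w=k\bar v+C\eta$ with $C\ge0$. On an interval $(0,u_2]$ which does not depend on $C$,
$$w^2\mathcal Lw\ge k^3\rho\,\bar m\ge m.$$
For large $C$ we also have $w(u_2)\ge v(u_2)$. Lemma 7 gives $z_+\le k$, and so $z_+\le z_-^{-1/3}$.

Similarly, take $0<k^3<1/z_+$ and $w=k\bar v-C\eta$. Near zero, $w^2\mathcal Lw\le k^3\rho\,\bar m\le m$ wherever $w>0$. Lemma 7 gives $z_-\ge z_+^{-1/3}$.

Together these give $z_+\le z_+^{1/9}$. So $z_+\le1$, and then $z_-\ge1$. Thus $v\sim\bar v$, and integrating gives $y\sim\bar y$. ∎

### C.2 Tail Dependence

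**Theorem 11.** *If coordinate $i$ is upper tail dependent, then $y(t)\gtrsim t^{3/4}$ for large $t$. Equivalently, there is a constant $C$ such that $\Pr(Y>y)\ge\exp(-Cy^{4/3})$ for large $y$.*

**Proof.** *Tail information is bounded below on average.* Choose $k\ne i$ and $\chi\in(0,1]$ such that $\Pr(U_k\le u,U_i\le u)\ge\chi u$ for all small $u$. Fix such a $u$ and let $\Pi(s)=\Pr(U_k\le u\mid U_i=s)$.

Since $\int_0^u\Pi\ge\chi u$, some $s_1\in[\chi u/2,u]$ has $\Pi(s_1)\ge\chi/2$. Since $\int_0^1\Pi=u$, some $s_2\in[u,(1+4/\chi)u]$ has $\Pi(s_2)\le\chi/4$.

The derivative of $p(\cdot\mid x_i)$ in $x_i$ has $L^1$ norm at most $\sqrt{j(x_i)}$. Also $\sqrt j\,dx=\sqrt a\,dt$. So the integral of $\sqrt a$ between $-\log s_2$ and $-\log s_1$ is at least $\chi/4$. Let $\ell=\log[2(1+4/\chi)/\chi]$. By Cauchy-Schwarz, there are $\delta>0$ and $t_1$ such that
$$\int_t^{t+\ell}a\ge\delta\ell\qquad\text{for all }t\ge t_1.$$
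Increase $t_1$ so that $y(t_1)>0$.

*A barrier.* On each interval $[t_1+n\ell,t_1+(n+1)\ell)$, scale $a$ down to a function $\tilde a\le a$ with average $\delta$. Then $H(t)=\int_{t_1}^t(\delta-\tilde a)$ satisfies $|H|\le\delta\ell$. Define
$$\omega(t)=1+\delta\ell+\int_0^\infty e^{-s}H(t+s)\,ds.$$
We have $1\le\omega\le1+2\delta\ell$, and $\dot\omega-\ddot\omega=\delta-\tilde a$ almost everywhere. Hence $\dot\omega-\ddot\omega+a\omega\ge\delta$.

Let $M(t)=m/u=\int_0^\infty e^{-s}y(t+s)\,ds$. This is increasing. Also $e^{-t}M(t)=\int_0^uQ$ is positive and decreasing in $t$ for $t\ge t_1$. So

$$M(t)\le M(\tau)\max(1,e^{t-\tau})\qquad\text{for }t,\tau\ge t_1. \tag{15}$$

Fix $\tau\ge t_1$. Put $h=e^{(t-\tau)/3}$ and $r=KM(\tau)^{1/3}(\omega+h)$. If $K^3\min(\delta,2/9)\ge1$, then (15) gives
$$r^2(\dot r-\ddot r+ar)\ge K^3M(\tau)(1+h)^2\left(\delta+\tfrac29h\right)\ge M(t).$$
As $r(t_1)\ge KM(t_1)^{1/3}$, we can choose $K$ independently of $\tau$ so that $ur\ge v$ at $t_1$. By (14) and Lemma 7, $v\le ur$ for all $t\ge t_1$. Evaluating at $t=\tau$ gives
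$$\dot y(\tau)\gtrsim M(\tau)^{-1/3}.$$

*Integration.* Using this bound and (15),
$$\dot M(t)=M(t)-y(t)=\int_0^\infty e^{-s}\dot y(t+s)\,ds\gtrsim M(t)^{-1/3}.$$
So $M(t)\gtrsim t^{3/4}$ for large $t$.

It remains to pass from $M$ to $y$. Cauchy-Schwarz gives $M(t)\le e^{t/2}\operatorname{Var}(Y)^{1/2}$. If $y<M/4$ throughout $[t/4,t]$, then $\dot M>3M/4$ there, so $M(t)\ge e^{9t/16}M(t/4)$. This is impossible for large $t$. As $y$ and $M$ are increasing, we conclude that $y(t)\ge M(t/4)/4\gtrsim t^{3/4}$. ∎

## Appendix D. Additional Results for the Synthetic Benchmark

Here the target is (10) and $i=d-1$. Given a layer, we now write $\Delta_k=g(2^{k+1})-g(2^k)$.

For $0<\zeta<1$, define $g_\zeta(x)=x(1+x^2)^{(\zeta-1)/2}$. This has $g_\zeta'\asymp(1+|x|)^{\zeta-1}$, and $g_\zeta''/g_\zeta'$ is bounded.

### D.1 Moments

**Theorem 12.** *Let $\alpha,\beta>0$.*

1. *Some tail layer has $\mathbb E|Y|^\alpha<\infty$ and $\mathbb E|S|^\beta<\infty$ if and only if $1/\alpha+1/\beta>1/\nu$.*
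2. *Every tail layer with $\mathbb E|Y|^\alpha<\infty$ has $\mathbb E|YS|^\nu=\infty$.*

By statement 2, if the input has any finite moment then the log scale gradient of Section 2.2 has an infinite $\nu$th moment, just as the data do.

**Proof.** By (4), $S=[N+h(X_i)]/g'(X_i)$, where $h=f'/f-g''/g'$. Since $\inf_{b\in\mathbb R}\mathbb E|N+b|^\beta>0$, Jensen's inequality on each interval $[2^k,2^{k+1}]$ gives

$$\mathbb E|S|^\beta\gtrsim\mathbb E[g'(X_i)^{-\beta}]\gtrsim\sum_{k\ge0}2^{-k\nu}(2^k/\Delta_k)^\beta. \tag{16}$$

*Statement 1.* Suppose both moments are finite. The terms of (16) tend to zero, so $2^k/\Delta_k=o(2^{k\nu/\beta})$. Markov's inequality gives $g(2^k)=O(2^{k\nu/\alpha})$, and hence the same bound for $\Delta_k$. Multiplying, $2^k=o(2^{k\nu(1/\alpha+1/\beta)})$. This forces the stated inequality.

Conversely, the inequality lets us choose $\zeta\in(0,1)$ with $\zeta\alpha<\nu$ and $(1-\zeta)\beta<\nu$. For $g=g_\zeta$ we have $|Y|\le|X_i|^\zeta$ and $|S|\lesssim(1+|N|)(1+|X_i|)^{1-\zeta}$. So both moments are finite.

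*Statement 2.* For large $k$ let $D_k=\log g(2^{k+1})-\log g(2^k)$. Since $\log g(2^k)=O(k)$, the sequence $D_k$ has a bounded subsequence. The argument for (16), with $\log g$ in place of $g$, gives $\mathbb E|YS|^\nu\gtrsim\sum_kD_k^{-\nu}=\infty$. ∎

### D.2 Approximate Fits

For a positive, locally Lipschitz density $q$, define $\kappa(q,g)$ as in Section 3.1 with $q$ in place of $p$. For a flow with density $q$, the factor $\mathbb E_q[S^2]$ is the Fisher information of its final shift.

**Theorem 13.** *Let $q$ range over such densities within total variation distance $\varepsilon$ of the target. As $\varepsilon\to0$:*

1. *$\inf_{q,g}\kappa(q,g)$ has the order given in Table 2 for the best tail layer.*
2. *If $g$ is the inverse of (2) with fixed parameters, $\inf_q\kappa(q,g)$ has the order given in Table 2 for the TTF layer.*

**Proof.** *Lower bounds.* Fix $q$ and $g$, and let $D(x)=g(x+1)-g(x-1)$. For $k\ge2$, the integral of $D$ over $[2^k+1,2^{k+1}-1]$ is at most $2\Delta_k$. So the subset $B_k$ of this interval on which $D\le8\Delta_k2^{-k}$ has length at least $2^{k-2}$.

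Under the target, the events
$$E_k=\{X_d\in B_k,\ |X_i-X_d|\le1\}\qquad\text{and}\qquad\{X_i>2^{k+1}\}$$
each have probability at least $2c_02^{-k\nu}$, where $c_0>0$ depends only on $\nu$. Let $n$ be the largest integer with $c_02^{-n\nu}\ge\varepsilon$, so that $2^n\asymp\varepsilon^{-1/\nu}$. For $2\le k\le n$, both events have probability at least $c_02^{-k\nu}$ under $q$. Also $\Pr_q(X_d\in B_k)\lesssim2^{-k\nu}$.

Under $q$, the conditional density of $Y$ given $X_{-i}$ is at most the integral of its absolute derivative, which is $\mathbb E_q[|S|\mid X_{-i}]$. Given $X_{-i}$, the event $E_k$ confines $Y$ to an interval of length $D(X_d)$. Therefore
$$c_02^{-k\nu}\le8\Delta_k2^{-k}\,\mathbb E_q[|S|;X_d\in B_k].$$
Apply Cauchy-Schwarz and sum over the disjoint sets $B_k$ to get

$$\mathbb E_q[S^2]\gtrsim\sum_{k=2}^n2^{k(2-\nu)}/\Delta_k^2. \tag{17}$$

For small $\varepsilon$ we have $\Pr_q(X_i\le0)\ge1/4$. Comparing two independent copies of $Y$ gives

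$$\operatorname{Var}_q(Y)\ge\frac14\sum_{k=2}^n\Delta_k^2\,{\Pr}_q(X_i>2^{k+1})\gtrsim\sum_{k=2}^n2^{-k\nu}\Delta_k^2. \tag{18}$$

By Cauchy-Schwarz, (17) and (18) imply $\kappa(q,g)\gtrsim(\sum_{k=2}^n2^{k(1-\nu)})^2$. This is the lower bound in statement 1.

For a TTF layer, (3) gives $\Delta_k\asymp k^{-1/2}$. Then (17) and (18) imply $\kappa(q,g)\gtrsim\sum_{k=2}^nk\,2^{k(2-\nu)}$. This is the lower bound in statement 2.

*Upper bounds.* If $\nu>2$, take $q=p$. Otherwise, replace the density $f$ of $X_i$ in (10) by one proportional to $f(x)/(1+x^4/H^4)$. The total variation distance is at most $\mathbb E\min(1,X_i^4/H^4)\lesssim H^{-\nu}$. So we may take $H\asymp\varepsilon^{-1/\nu}$.

The logarithmic derivative of the new density is bounded uniformly in $H\ge1$. Hence $\mathbb E_q[S^2]\lesssim\mathbb E_q[g'(X_i)^{-2}]$ whenever $g''/g'$ is bounded.

For $g=g_{1/2}$ this gives $\kappa\lesssim(1+\mathbb E_q|X_i|)^2$. For a TTF layer the variance stays bounded, and (3) gives $\kappa\lesssim1+\mathbb E_q[X_i^2\log(2+|X_i|)]$. Both bounds are finite constants when $\nu>2$. When $\nu\le2$ they have orders
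$$\left(\int_1^Hx^{-\nu}\,dx\right)^2\qquad\text{and}\qquad\int_1^Hx^{1-\nu}\log x\,dx,$$
which match the lower bounds. ∎
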